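# Optimal high-frequency estimation of the Lévy-driven Graph Ornstein-Uhlenbeck process with hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Graph Ornstein-Uhlenbeck (GrOU) process of which only some nodes are recorded, while the others form an unknown graph of arbitrary size. Under an exogeneity condition on the jumps, the direct effects between recorded nodes are identified exactly in the directions in which their noise jumps. When the noise also has a Brownian part, we give an explicit estimator that is asymptotically normal at rate $\sqrt{T/\log T}$, uniformly over hidden graphs. We prove that it is asymptotically minimax, constant included. For undirected graphs, the constant is $2/\pi$ times the arithmetic-geometric mean of the momentum and the bound on the network effect. For pure-jump noise of index $\alpha$, a fixed horizon suffices and the minimax error with $N$ observations has order $N^{-\min\{(2-\alpha)/(4\alpha),\,1/2\}}$. Finally, a horizon of order $\beta^{-2}\log(1/\beta)\log d$ is necessary and sufficient to recover the edges among $d$ recorded nodes when their weights are at least $\beta$.

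## 1. Introduction

The GrOU process models a continuous-time signal on a network. Each node reverts to its mean, reacts to its neighbours and is perturbed by Lévy noise. Courgeau and Veraart developed its likelihood theory [5] and, using the jump filter of Mai [17], its estimation from high-frequency data [6]. Later work treats higher-order dynamics [16], edge-indexed series [3] and sparse drifts in high dimension [7].

These results assume that the recorded nodes form a closed system, which is rarely true. The wind power study in [6], for example, uses 50 locations of a network that has 1,494. An unrecorded node that drives two recorded ones, or relays a signal between them, then looks like an edge. The likelihood estimator is in general inconsistent in this situation (Remark 2.2).

In this article, we determine how well the edges between recorded nodes can be estimated when the number of hidden nodes, their connections and their Brownian correlations are all unknown. The relevant information lies in the jumps that the filter of [6] discards. After a node jumps, the slope of each node that it drives directly changes at once, whereas effects through hidden nodes build up continuously. We obtain four results.

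1. Direct effects are identified along the jump directions and along no others (Proposition 2.3).
2. With jumps and a Brownian part, the asymptotic minimax covariance is $\mathsf c\,T^{-1}\log T\;\Omega^{-1}\otimes\Sigma$. Here $\Sigma$ and $\Omega$ are the Brownian and jump covariances of the recorded nodes, and $\mathsf c$ is explicit (Theorems 3.1 and 3.2).
3. With pure-jump noise of index $\alpha$ on a fixed horizon, hidden nodes halve the exponent of the usual rate $N^{1/\alpha-1/2}$ [18] and cap it at $1/2$ (Theorem 3.5).
4. The recorded subgraph can be recovered on a horizon of order $\beta^{-2}\log(1/\beta)\log d$, and this is optimal (Theorem 4.1).

Earlier work on hidden nodes restricts their number, the graph or the noise. Jalali and Sanghavi [11] treat Brownian systems with few latent series. Geiger et al. [9] use non-Gaussianity to identify discrete-time autoregressions with no more hidden than recorded components. The methods surveyed in [19] concern large random graphs, and [4] uses symmetric dynamics with spatially white noise. Identifiability from the stationary covariance is studied in [8], and lower bounds for graph recovery without hidden nodes are given in [2]. To our knowledge, no minimax theory allowing arbitrarily many hidden nodes was available.

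Several ingredients are borrowed. Regressing later values on an observed shock is the idea of local projections [12], and contemporaneous regressions at jump times are studied in [15]. Laguerre filters are standard in system identification [22], and our undirected filter is Zolotarev's rational function, see [1]. Exact constants with a logarithmic loss are known for analytic functions in white noise [10]. The new points are the use of jumps to remove hidden nodes, and the construction of hidden graphs showing that the resulting loss cannot be reduced.

Section 2 introduces the model and the estimator. Section 3 gives the asymptotic theory, first with a Brownian part and then without. Section 4 deals with graph recovery. The proofs are in Appendices A–E.

## 2. The partially observed GrOU process and estimators

### 2.1. Notations

The nodes are $1,\dots,D$. Those in $O=\{1,\dots,d\}$ are observed, and $H$ is the set of hidden ones. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|A\|_\infty$ for the largest absolute row sum of a matrix, and $\|\xi\|_p$ for the $L^p$ norm of a random variable. Kernels vanish on $(-\infty,0)$, and
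$$(f*dZ)_t=\int_0^tf(t-s)\,dZ_s,\qquad (f*Z)_t=\int_0^tf(t-s)Z_s\,ds .$$
The positive constants $c,C$ may change from line to line. They never depend on $D$ or on the hidden graph.

### 2.2. The Lévy-driven process with hidden nodes

The full network follows
$$dY_t=-QY_t\,dt+dL_t,$$
and we observe only $X=Y^O$. The target is the block $Q_{OO}$, whose entry $Q_{ij}$ measures the direct effect of node $j$ on node $i$. Fix $0<r<a$ and $K<\infty$.

**Assumption 1.** We have $\|Q-aI\|_\infty\le r$. The Lévy process $L$ is centred and independent of $Y_0$. For every node $i$, $E|L^i_1|^4\le K$ and $E|Y_0^i|^4\le K$.

The $\theta$-GrOU matrix of [6] satisfies the first condition with $a=\theta_2$ and any $r\in[|\theta_1|,\theta_2)$. Every diagonally dominant $\psi$-GrOU matrix satisfies it for some $a$ and $r$.

Let $\nu$ and $\nu_O$ be the Lévy measures of $L$ and $L^O$. Write $L^O=W+J$, where $W$ is a Brownian motion with covariance $\Sigma$ and $J$ is the compensated jump part. Put $\Omega=\int zz^\top\nu_O(dz)$.

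**Assumption 2.** For every Borel set $A\subset\mathbb R^d$ bounded away from the origin, $\int z^H\,1\{z^O\in A\}\,\nu(dz)=0$.

This holds if observed and hidden nodes never jump together. It also holds if the hidden part of a common jump has mean zero given its observed part. The Brownian parts may be correlated in any way.

**Definition 2.1.** A *network* consists of $D$, $Q$ and the laws of $L$ and $Y_0$. Fix $d$ and a law for $L^O$ compatible with Assumption 1.

- The *directed class* $\mathcal N_{\rm dir}$ contains all networks with this observed noise that satisfy Assumptions 1 and 2.
- Given $\pi_1,\dots,\pi_d>0$, the *undirected class* $\mathcal N_{\rm und}$ contains those networks of $\mathcal N_{\rm dir}$ for which $\pi_iQ_{ij}=\pi_jQ_{ji}$ for all $i,j$, with some positive weights on the hidden nodes.

For the $\theta$-GrOU process, $\pi_i$ is the degree of node $i$.

**Remark 2.2.** Let $\mathsf V$ be the stationary covariance. By the ergodic theorem, the continuous-record likelihood estimator of [5, 6] applied to $X$ converges to $Q_{OO}+Q_{OH}\mathsf V_{HO}\mathsf V_{OO}^{-1}$. For symmetric $Q$ and i.i.d. node noises, this is $Q_{OO}-Q_{OH}Q_{HH}^{-1}Q_{HO}$. The estimator thus reports an edge between two nodes that only share a hidden neighbour.

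### 2.3. Identifiability

**Proposition 2.3.** *Let $x\in\mathbb R^d$. The law of $X$ determines $Q_{OO}x$ throughout $\mathcal N_{\rm dir}$ if and only if $x$ lies in the range of $\Omega$.*

*Proof.* Let $\zeta_t$ be the compensated sum of the jumps of $X$ larger than $v$, and put $\Omega_v=\int_{|z|>v}zz^\top\nu_O(dz)$. Assumption 2 gives
$$E[X_t\zeta_t^\top]=\int_0^t(e^{-sQ})_{OO}\,ds\;\Omega_v.$$
The second derivative at $t=0$ is $-Q_{OO}\Omega_v$. Letting $v\to0$ identifies $Q_{OO}\Omega$.

Conversely, take $w\in\ker\Omega$ with $w^\top x\ne0$. Let $W'$ be an independent scalar Brownian motion and consider, started at zero,
$$dX=(-aX+\varepsilon e_1Y^H)\,dt+dL^O,\qquad dY^H=-aY^H\,dt+\varepsilon\,dW'.$$
Replacing the hidden coordinate by $Y^H-\varepsilon w^\top X$ leaves $X$ unchanged and turns $Q_{OO}=aI$ into $aI-\varepsilon^2e_1w^\top$. Since $w^\top L^O$ has no jumps, both networks belong to $\mathcal N_{\rm dir}$ for small $\varepsilon$. ∎

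Without Assumption 2, the same substitution works for every $w$. Some condition of this kind is therefore needed.

### 2.4. Discretised estimators

A jump $z$ of the observed nodes changes their drift, $t$ time units later, by $-(Qe^{-tQ})_{OO}z$ on average. We need the value of this response at $t=0$, and we extract it with a kernel.

**Definition 2.4.** Let $\operatorname{dn}$ be the Jacobi elliptic function with complementary modulus $k'=(a-r)/(a+r)$ and quarter periods $\mathsf K,\mathsf K'$. Let AGM denote the arithmetic-geometric mean. For $1\le j\le n$, set

| class | $q_j$ | $\kappa$ | $\mathsf c$ |
|---|---|---|---|
| directed | $\sqrt{a^2-r^2}$ | $\operatorname{arcosh}(a/r)$ | $\sqrt{a^2-r^2}\,/\operatorname{arcosh}(a/r)$ |
| undirected | $(a+r)\operatorname{dn}\frac{(2j-1)\mathsf K}{2n}$ | $\pi\mathsf K'/\mathsf K$ | $\frac2\pi\operatorname{AGM}(a,r)$ |

The *kernel of order $n$* is the function $\gamma$ with
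$$\int_0^\infty e^{-st}\gamma(t)\,dt=1-\mathcal B(s),\qquad \mathcal B(s)=\prod_{j=1}^n\frac{s-q_j}{s+q_j}.$$

By the functional calculus,
$$\int_0^\infty\gamma(t)\,Qe^{-tQ}\,dt=Q-Q\mathcal B(Q).\tag{2.1}$$
The next lemma shows that the last term is small, whatever the hidden graph.

**Lemma 2.5.** *In either class, the following hold.*

1. *$\int_0^\infty\gamma^2=\gamma(0)=2\sum_jq_j=:g$, and $g\sim2\kappa\mathsf c\,n$ as $n\to\infty$.*
2. *$|\gamma(t)|+|\gamma'(t)|\le Cn^3e^{-ct/n}$.*
3. *For every network in the class, $\|\mathcal B(Q)\|_\infty\le C$ and $|(Q\mathcal B(Q))_{OO}|\le Cne^{-\kappa n}$.*
4. *In the directed case, $1-\mathcal B(s)=\sum_{j\ge1}c_j\,r^j(s+a)^{-j}$ for $|s+a|\ge r$. In the undirected case, $1-\mathcal B(s)=\sum_{j\le n}c_j/(s+q_j)$. In both cases, $\sum_j|c_j|\le Cne^{\kappa n}$.*

*Proof.* See Appendix A.1.

We observe $X$ at times $0=t_0<\dots<t_N=T$ and write $\Delta_kX=X_{t_{k+1}}-X_{t_k}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

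**Definition 2.6.** Let $n$ be the smallest even integer above $\kappa^{-1}\log(\sqrt T\log T)$. Put $v=1/\log T$ and $\psi(x)=x\,\chi(|x|/v)$. Define the detected jumps, the filtered increments and the instrument by
$$Z_k=\psi(\Delta_kX),\qquad R_k=\Delta_kX-Z_k,\qquad \Xi_k=\sum_{l<k}\gamma(t_k-t_{l+1})Z_l .$$
The estimators are
$$\widehat\Omega=\frac1T\sum_k\Delta_kX\,Z_k^\top,\qquad \widehat\Sigma=\frac1T\sum_kR_kR_k^\top,\qquad \widehat Q=-\Big(\frac1T\sum_kR_k\Xi_k^\top\Big)\widehat\Omega^{-1},$$
with $\widehat Q=0$ if $\widehat\Omega$ is singular.

With this choice of $n$, Lemma 2.5 gives $g\sim\mathsf c\log T$.

## 3. Asymptotic theory with high-frequency observations

### 3.1. Noise with a Brownian part

Let $T=T_N$, and let $\Delta=\Delta_N$ be the largest step of the grid.

**Assumption 3.** We have $T\to\infty$ and $\Delta\le T^{-1-\epsilon}$ for some fixed $\epsilon>0$.

This is weaker than the condition $T\Delta^{1/2}\to0$ of [6]. The jump activity may be finite or infinite, and the small jumps need not be symmetric.

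**Theorem 3.1.** *Suppose that Assumption 3 holds and that $\Omega$ is invertible. In either class, along every sequence of networks,*
$$\sqrt{T/g}\;\operatorname{vec}(\widehat Q-Q_{OO})\xrightarrow{\ \mathcal D\ }\mathcal N(0,\ \Omega^{-1}\otimes\Sigma),\qquad \widehat\Omega\xrightarrow{P}\Omega,\qquad\widehat\Sigma\xrightarrow{P}\Sigma .$$
*If the law of $L^O$ also varies, subject to $\int_{|z|\ge1/K}zz^\top\nu_O(dz)\succeq I/K$, then $\sqrt{T/g}\,(\widehat Q-Q_{OO})$ remains tight.*

*Proof.* See Appendix B.

The limit involves no hidden quantity. The standard error of $\widehat Q_{ij}$ is $\{g\,\widehat\Sigma_{ii}(\widehat\Omega^{-1})_{jj}/T\}^{1/2}$. If $\Sigma_{ii}>0$, the resulting confidence interval is asymptotically valid uniformly over hidden graphs.

We now show that this cannot be improved. Suppose that $\Sigma$ is invertible too. Let $\mathcal V$ be the space of all $d\times d$ matrices in the directed case, and of those with $\pi_iB_{ij}=\pi_jB_{ji}$ in the undirected case. Let $\mathsf Z$ be the standard Gaussian element of $\mathcal V$ for the norm
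$$\|B\|_*^2=\operatorname{tr}(B^\top\Sigma^{-1}B\Omega).$$
Let $\widetilde Q$ be the projection of $\widehat Q$ on $\mathcal V$ in this norm, with $\widehat\Sigma$ and $\widehat\Omega$ plugged in. In the directed case, $\widetilde Q=\widehat Q$ and $\operatorname{vec}\mathsf Z\sim\mathcal N(0,\Omega^{-1}\otimes\Sigma)$.

**Theorem 3.2.** *Suppose that Assumption 3 holds and that $\Sigma$ and $\Omega$ are invertible. Let $\mathcal N$ be either class. Let $\ell\ge0$ be bounded and continuous, with convex symmetric sublevel sets. Then*
$$\lim_{N\to\infty}\ \inf_{Q^*}\ \sup_{\mathcal N}\ E\,\ell\Big(\sqrt{\frac{T}{\mathsf c\log T}}\,(Q^*-Q_{OO})\Big)=E\,\ell(\mathsf Z),$$
*where the infimum is over all estimators, and $\widetilde Q$ attains the limit.*

*The lower bound remains true if $X$ is observed continuously on $[0,T]$. It also remains true if $Q_{OO}$ is confined to any neighbourhood of a given $Q_0\in\mathcal V$ with $\|Q_0-aI\|_\infty<r$.*

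*Proof.* See Appendix C.

**Remark 3.3.** The bounds $a$ and $r$ serve only to obtain the optimal variance. If they are unknown, take $q_j=1$ and $n=2\lceil\log^2T\rceil$. The proof of Lemma 2.5 gives $\|\mathcal B(Q)\|_\infty\le Cn\rho^n$ for some $\rho<1$. Appendix B then applies unchanged, and Theorem 3.1 holds with $g=2n$.

### 3.2. Pure-jump noise

When $\Sigma=0$, as for the generalised hyperbolic noise fitted in [6], the limit in Theorem 3.1 is degenerate. A faster rate is then possible, and the horizon need not grow.

**Assumption 4.** The horizon $T$ is fixed and the grid is uniform, with $\Delta=T/N$. The coordinates of $L^O$ are independent symmetric pure-jump processes, independent of $L^H$. For some $\alpha\in(0,2)$, their Lévy densities lie between two positive multiples of $|z|^{-1-\alpha}$ on $|z|\le1$.

This covers symmetric tempered stable noise and, with $\alpha=1$, symmetric normal inverse Gaussian noise.

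**Definition 3.4.** Put $h=\Delta^{\min\{1,\,1/\alpha-1/2\}}$ and $m=\lceil h/\Delta\rceil$. For $m\le k<N-m$, let
$$S^i_k=\operatorname*{median}_{k<l\le k+m}\frac{\Delta_lX^i}{\Delta}-\operatorname*{median}_{k-m\le l<k}\frac{\Delta_lX^i}{\Delta}.$$
Let $k_j$ maximise $|\Delta_kX^j|$ in this range, and set $\check Q_{ij}=-S^i_{k_j}/\Delta_{k_j}X^j$.

**Theorem 3.5.** *Uniformly over the networks of $\mathcal N_{\rm dir}$ that satisfy Assumption 4,*
$$\check Q-Q_{OO}=O_P(\sqrt h),\qquad \sqrt h\asymp N^{-\min\{(2-\alpha)/(4\alpha),\,1/2\}}.$$
*If $d\ge2$, there is $c>0$ such that, for large $N$, every estimator satisfies $P(|Q^*_{21}-Q_{21}|\ge c\sqrt h)\ge1/3$ on one of these networks.*

*Proof.* See Appendix D.

For normal inverse Gaussian noise, the optimal error is therefore of order $N^{-1/4}$.

## 4. Recovery of the observed subgraph

We now let $d$ be arbitrary. If each observed node has jumps of its own, an edge can be estimated from its two endpoints alone, by treating all other nodes as hidden.

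**Assumption 5.** No jump of an observed node coincides with a jump of another node. The Lévy measure $\nu_i$ of each observed node satisfies $\int_{|z|\ge1/K}z^2\nu_i(dz)\ge1/K$.

Given $\beta>0$, cut the record at grid points into blocks of length between $\tau$ and $\tau+1$, where $\tau=C\beta^{-2}\log(1/\beta)$. For each pair $i\ne j$, compute $\widehat Q_{ij}$ on each block with $O=\{i,j\}$. Declare an edge if the median over blocks exceeds $\beta/2$ in modulus.

**Theorem 4.1.** *Let $d\ge3$. Consider the networks that satisfy Assumptions 1 and 5 and in which every non-zero off-diagonal entry of $Q_{OO}$ has modulus at least $\beta$.*

1. *There are $C$ and $\beta_0$, depending only on $a,r,K$, with the following property. If $\beta\le\beta_0$, $\Delta\le\beta^3$ and $T\ge C\beta^{-2}\log(1/\beta)\log d$, the procedure recovers the edge set exactly with probability at least $1-1/d$.*
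2. *Let the observed nodes be driven by independent copies of a fixed admissible noise with a non-zero Brownian part. There are $c,\beta_1>0$, depending also on this noise, with the following property. If $\beta\le\beta_1$ and $T\le c\beta^{-2}\log(1/\beta)\log d$, every procedure fails with probability at least $1/3$ on some network. This holds even under continuous observation, and with all node noises independent.*

*Proof.* See Appendix E.

Part 2 shows that the logarithmic cost of hidden nodes does not come from allowing correlated Brownian motions.

## 5. Conclusion

Exogenous jumps make it possible to estimate and test the edges of a recorded subnetwork without modelling the rest of the graph. With a Brownian part, the variance is of order $\log T/T$ instead of $1/T$, and we have found its exact constant. With pure-jump noise, a fixed horizon suffices and the loss is polynomial in the number of observations.

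The main restriction is Assumption 2. Proposition 2.3 and the comment after it show that it cannot simply be dropped, but it may be enough that only some of the jumps are exogenous. We have not optimised the mesh condition in Assumption 3, and Theorems 3.5 and 4.1 are sharp only up to constants. The pure-jump case with a growing horizon remains open.

## Appendix A. Technical results

### A.1. Proof of Lemma 2.5

*Part 1.* We have $\gamma(0)=\lim_{s\to\infty}s(1-\mathcal B(s))=2\sum q_j$. On the imaginary axis $|\mathcal B|=1$, so $|1-\mathcal B|^2=2\operatorname{Re}(1-\mathcal B)$. The right-hand side is the Fourier transform of $\gamma(|t|)$. Plancherel's theorem and Fourier inversion at zero give $\int\gamma^2=\gamma(0)$.

The asymptotics of $g$ are immediate in the directed case. In the undirected case, $\int_0^{\mathsf K}\operatorname{dn}=\pi/2$ gives $g/(2\kappa n)\to(a+r)/(2\mathsf K')$. This equals $\mathsf c$ by Gauss's formula $\mathsf K'=\pi/\{2\operatorname{AGM}(1+k',1-k')\}$.

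*Part 2.* All $q_j$ lie in $[a-r,a+r]$. Each factor of $\mathcal B$ has modulus at most $1+C/n$ when $\operatorname{Re}s\ge-(a-r)/(2n)$, and also when $|s+a|\ge Cn$. Hence $|\mathcal B|\le C$ on both regions.

By Cauchy's estimates, the $j$th coefficient of $1-\mathcal B$ in powers of $(s+a)^{-1}$ is at most $C(Cn)^j$. After the first two terms are subtracted, the remainder is $O(n^3|s+a|^{-3})$ on the line $\operatorname{Re}s=-(a-r)/(2n)$. Laplace inversion along this line gives the claim.

*Parts 3 and 4.* If $f(w)=\sum\alpha_jw^j$ is analytic on the closed unit disc, the Cauchy–Schwarz inequality gives
$$\sum_j|\alpha_j|\le|f(0)|+2\max_{|w|=1}|f'(w)|.$$
Apply this to $f(w)=\mathcal B(a+rw)$. Each factor has modulus at most some $\rho<1$ on the disc, so $\|\mathcal B(Q)\|_\infty\le\sum|\alpha_j|\le Cn\rho^n\le C$.

In the directed case, $\pm q_j$ are inverse points for the circle $|s-a|=r$. Each factor therefore has constant modulus on this circle, and evaluation at $a+r$ shows that it is $e^{-\kappa}$. This proves part 3. Since $\mathcal B(-s)=1/\mathcal B(s)$, the same inequality applied to $f(w)=1-\mathcal B(r/w-a)$ proves part 4.

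In the undirected case, put $x(\theta)=(a+r)\operatorname{dn}(\mathsf K\theta/\pi)$, which maps $[0,\pi]$ onto $[a-r,a+r]$. We claim that
$$|\mathcal B(x(\theta))|\asymp e^{-\kappa n}|\cos n\theta|.\tag{A.1}$$
For real $w$, consider
$$u\mapsto\log\Big|\frac{\operatorname{dn}u-\operatorname{dn}w}{\operatorname{dn}u+\operatorname{dn}w}\Big|$$
on the cylinder $\{|\operatorname{Im}u|<\mathsf K'\}/2\mathsf K\mathbb Z$. It is harmonic apart from logarithmic poles at $\pm w$. It vanishes on the boundary, where $\operatorname{dn}$ is purely imaginary. Its average over $w\in[0,\mathsf K]$ is thus the Green potential of the density $1/\mathsf K$ on the real circle, namely $-\pi(\mathsf K'-|\operatorname{Im}u|)/\mathsf K$. For real $u$, this is $-\kappa$.

Next, $x(\theta)$ is a smooth function of $\cos\theta$ with non-vanishing derivative. Hence
$$\log\Big|\frac{x(\theta)-x(\varphi)}{x(\theta)+x(\varphi)}\Big|=\log|2\cos\theta-2\cos\varphi|+\sigma(\theta,\varphi)$$
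with $\sigma$ smooth. The first term on the right has mean zero over $\varphi\in[0,\pi]$, so $\sigma(\theta,\cdot)$ has mean $-\kappa$. Now sum over $\varphi_j=(2j-1)\pi/(2n)$. The first terms add up to $\log|2\cos n\theta|$ and the second to $-\kappa n+O(1)$. This proves (A.1).

The matrix $Q$ is self-adjoint for the weights $\pi_i$ and has spectrum in $[a-r,a+r]$. Hence $|f(Q)_{ij}|\le\sqrt{\pi_j/\pi_i}\,\max_{[a-r,a+r]}|f|$, and (A.1) gives part 3. It also gives $|\mathcal B'(q_j)|\ge ce^{-\kappa n}$. Since $|c_j|=1/|\mathcal B'(q_j)|$, part 4 follows. ∎

### A.2. Moment bounds

Write $dX_t=b_t\,dt+dL^O_t$. Then
$$b_t=G(t)Y_0+(G*dL)_t,$$
where $G(t)$ consists of the first $d$ rows of $-Qe^{-tQ}$. Assumption 1 gives $\|G(t)\|_\infty\le Ce^{-ct}$.

Put $\bar r=(a+r)/2$. Taking absolute values entrywise, define the seminorm
$$\mathcal S(y)=\sum_{i\in O}\sum_{k\ge0}\bar r^{-k}\big(|aI-Q|^k|y|\big)_i .$$
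It satisfies $\mathcal S((aI-Q)y)\le\bar r\,\mathcal S(y)$. Therefore
$$\mathcal S(e^{-tQ}y)\le e^{-(a-\bar r)t}\mathcal S(y),\qquad \|\mathcal S(\xi)\|_4\le C\max_i\|\xi^i\|_4\tag{A.2}$$
for every $y$ and every random vector $\xi$.

**Lemma A.1.** *For $t\ge0$ and $u\le1$,*
$$\|G(t)Y_0\|_4\le Ce^{-ct},\qquad\|b_t\|_4\le C,\qquad\Big\|\sup_{t\le s\le t+u}|b_s-b_t|\Big\|_2\le C\sqrt u .$$
*The constants depend on $Y_0$ only through a bound on $\|\mathcal S(Y_0)\|_4$.*

*Proof.* The first bound follows from (A.2). Minkowski's inequality gives $\|x^\top L_1\|_4\le K^{1/4}\sum_i|x_i|$. The second and fourth cumulants of $G*dL$ are therefore bounded, which gives the second bound. The same argument bounds $\|(Q^2Y_t)^O\|_4$. Since $db=(Q^2Y)^O\,dt-(Q\,dL)^O$, Doob's inequality gives the third bound. ∎

We also need a variance bound. Let $(L,\zeta)$ be a centred Lévy process with $\zeta$ scalar, and let $f$ be a row-vector kernel. Put $F(s,u)=\int_0^Tf(t-s)\gamma(t-u)\,dt$. Then
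$$\operatorname{Var}\int_0^T(f*dL)_t(\gamma*d\zeta)_t\,dt\le2\|\zeta_1\|_2^2\iint_{[0,T]^2}\|F(s,u)L_1\|_2^2\,ds\,du+\|\zeta_1\|_4^2\int_0^T\|F(s,s)L_1\|_4^2\,ds.\tag{A.3}$$
Indeed, the covariance of the integrand at two times is the sum of two products of covariances and one fourth cumulant. Integrating, and applying the Cauchy–Schwarz inequality to each term, gives (A.3).

## Appendix B. Proof of Theorem 3.1

We write $\Lambda$ for any quantity of the form $C\log^CT$. Assumption 3 gives $T\sqrt\Delta\,\Lambda=o(\sqrt T)$. Define
$$\mu=\int\psi\,d\nu_O,\qquad\Omega_N=\int z\,\psi(z)^\top\nu_O(dz),\qquad\zeta_t=\sum_{s\le t}\psi(X_s-X_{s-})-\mu t .$$
Then $|\mu|\le\Lambda$, $\Omega_N\to\Omega$, and $\zeta$ is a centred Lévy process with $\|\zeta_1\|_4\le C$. Put $\Xi^\circ_t=(\gamma*d\zeta)_{t-}$. Lemma 2.5 gives $\|\Xi_t^\circ\|_2^2\le Cg$ and $\|\Xi^\circ_t\|_4\le\Lambda$.

### B.1. The filtered increments

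The first three derivatives of $\psi$ are bounded by $C$, $C/v$ and $C/v^2$, and $\psi$ vanishes near zero. For $t\in(t_k,t_{k+1}]$, put $V_t=X_{t-}-X_{t_k}$. Itô's formula gives
$$Z_k=\Delta_k\zeta+\int_{t_k}^{t_{k+1}}(\mu+\varrho_t)\,dt+\Delta_kM,\tag{B.1}$$
where
$$\varrho_t=\nabla\psi(V_t)b_t+\tfrac12\nabla^2\psi(V_t):\Sigma+\int\{\psi(V_t+z)-\psi(V_t)-\psi(z)-\nabla\psi(V_t)z\}\,\nu_O(dz).$$
The martingale $M$ has Brownian integrand $\nabla\psi(V_t)$ and jump integrand $\psi(V_t+z)-\psi(V_t)-\psi(z)$. The latter is bounded by $C|z|(1\wedge|V_t|/v)$. The density $w_t$ of $\operatorname{tr}\langle M\rangle$ therefore satisfies
$$w_t\le C,\qquad Ew_t\le\Lambda(t_{k+1}-t_k).$$

By Taylor's formula, the last two terms of $\varrho_t$ are at most $C|V_t|/v^2$. The first is at most $C|b_t-b_{t_k}|+C|V_t||b_{t_k}|/v$. Lemma A.1, and the independence of $b_{t_k}$ from later noise, give
$$\|\varrho_t\|_2\le\Lambda\sqrt{t_{k+1}-t_k}.$$
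Finally, $R_k=\Delta_k\mathcal R$, where
$$d\mathcal R=(b-\mu-\varrho)\,dt+dW+d(J-\zeta)-dM.$$

### B.2. The instrument

Insert (B.1) in the definition of $\Xi_k$. For $t\in(t_k,t_{k+1}]$, this gives
$$\Xi_k=\Xi_t^\circ+\mu\Gamma(t)+\delta_t,\qquad\Gamma(t)=\int_0^t\gamma,\qquad\|\delta_t\|_2\le\Lambda\sqrt\Delta .$$
Here we used the bounds on $\varrho$ and $w$. We also used Lemma 2.5(2), by which the step function defining $\Xi_k$ is within $\Lambda\sqrt\Delta$ of $\gamma(t-\cdot)$ in both $L^1[0,t]$ and $L^2[0,t]$.

Since $n$ is even, $\int_0^\infty\gamma=1-\mathcal B(0)=0$. Hence $|\Gamma(t)|\le\Lambda e^{-ct/n}$. The drift of $\mathcal R$ has $L^2$ norm at most $\Lambda$, and its bracket has a bounded density. It follows that
$$\sum_kR_k\Xi_k^\top=\int_0^Td\mathcal R_t\,\Xi_t^{\circ\top}+o_P(\sqrt T).$$

Four parts of this integral are negligible.

- The part from $\varrho$ is $O_P(T\sqrt\Delta\,\Lambda)$.
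- The part from $\mu$ is $O_P(\Lambda)$, because $\int_0^T\Xi^\circ_t\,dt=(\Gamma*d\zeta)_T$.
- The part from $M$ has second moment $\int_0^TE[w_t|\Xi_t^\circ|^2]\,dt\le T\sqrt\Delta\,\Lambda$.
- The part from $J-\zeta$ has second moment at most $CTg\int_{|z|\le2v}|z|^2\nu_O(dz)=o(Tg)$.

The parts from $b$ and $W$ remain.

### B.3. The drift part

Assumption 2 gives $E[L_1^H\zeta_1^\top]=0$, while $E[L_1^O\zeta_1^\top]=\Omega_N$. Hence
$$E[b_t\Xi_t^{\circ\top}]=-\int_0^t\gamma(s)(Qe^{-sQ})_{OO}\,ds\;\Omega_N.$$
By (2.1), Lemma 2.5(3) and the choice of $n$,
$$E\int_0^Tb_t\Xi_t^{\circ\top}dt=-TQ_{OO}\Omega_N+O(\sqrt T).$$

The term $G(t)Y_0$ contributes $O_P(\Lambda)$ to the integral. For the rest, apply (A.3) with $f$ a row of $G$. The Fourier transform of $\gamma$ is bounded by $2$. Plancherel's theorem, for the Hilbert seminorm $x\mapsto\|xL_1\|_2$, therefore gives
$$\int\|F(s,u)L_1\|_2^2\,du\le4\int_0^\infty\|f(t)L_1\|_2^2\,dt\le C.$$
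Also, $F(s,s)=\int_0^{T-s}f\gamma$ has absolute row sum at most $C+\Lambda e^{-c(T-s)}$, by (2.1) and $\|\mathcal B(Q)\|_\infty\le C$. The variance is thus $O(T)$, with no factor $g$, and
$$\int_0^Tb_t\Xi_t^{\circ\top}dt=-TQ_{OO}\Omega_N+O_P(\sqrt T).$$
This is why the hidden nodes do not appear in the limit law.

### B.4. The Brownian part and conclusion

By (A.3) and Lemma 2.5(2), the entries of $\int_0^T\Xi^\circ\Xi^{\circ\top}dt$ have variance at most $T\Lambda$. Computing the mean with Lemma 2.5(1), we obtain
$$\frac1{Tg}\int_0^T\Xi_t^\circ\Xi_t^{\circ\top}dt\xrightarrow{P}\Omega.\tag{B.2}$$
Given the jumps, $\int dW\,\Xi^{\circ\top}$ is Gaussian. Hence
$$(Tg)^{-1/2}\operatorname{vec}\int_0^TdW_t\,\Xi_t^{\circ\top}\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Omega\otimes\Sigma).$$

By (B.1), $\|Z_k-\Delta_k\zeta\|_2\le\Lambda(t_{k+1}-t_k)$. The Cauchy–Schwarz inequality then gives
$$T\widehat\Omega=\sum_k\Delta_kL^O\,\Delta_k\zeta^\top+O_P(T\sqrt\Delta\,\Lambda).$$
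The sum has independent terms, mean $T\Omega_N$ and variance $O(T)$. So $\widehat\Omega=\Omega_N+O_P(T^{-1/2})$. Collecting terms,
$$\widehat Q-Q_{OO}=-\frac1T\int_0^TdW_t\,\Xi_t^{\circ\top}\,\Omega^{-1}+o_P\big(\sqrt{g/T}\big),$$
which proves the limit theorem. Moreover, $\|R_k-\Delta_kW\|_2^2=o(t_{k+1}-t_k)$ uniformly in $k$, so $\widehat\Sigma\to\Sigma$ in probability.

If the law of $L^O$ varies as in the statement, then $\Omega_N\succeq I/K$ eventually. The parts from $W$ and $J-\zeta$ still have second moment $O(Tg)$. All other error bounds are unchanged, and tightness follows. ∎

## Appendix C. Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, which holds along every sequence of networks. For the lower bound, we build hidden graphs that change $Q_{OO}$ while perturbing the observations only by a filtered copy of their own jumps.

Fix $r'\in(0,r)$ and $\delta\in(0,1)$. Let $\kappa'$ and $\mathsf c'$ be the constants for $(a,r')$. Let $\gamma$ be the corresponding kernel of order $n=\lfloor(1-\delta)\log T/(2\kappa')\rfloor$, so that $g\sim(1-\delta)\mathsf c'\log T$. For fixed $U\in\mathcal V$, put
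$$B=U/\sqrt{Tg},\qquad\varepsilon=T^{-\delta/4}.$$
Lemma 2.5(4) gives $|B|\sum_j|c_j|\le Cn\varepsilon^2$.

### C.1. The hidden graphs

All processes start at zero. The hidden nodes come in groups $H_j\in\mathbb R^d$. The $W'_j$ are independent standard Brownian motions, and $\eta>0$ is as small as we please.

*Undirected case.* Define $P_j=(\varepsilon I+c_jq_jB)^{1/2}$ by the binomial series, so that $P_j\in\mathcal V$. Let
$$\begin{aligned}dX&=\Big\{-(Q_0+gB)X+\sum_jP_jH_j\Big\}dt+dL^O,\\ dH_j&=(-q_jH_j+P_jX)\,dt+c_jP_j^{-1}B\,dW+\eta\,dW_j'.\end{aligned}$$
Give each group the weights $\pi_1,\dots,\pi_d$. The drift matrix is then undirected. We have $|q_j-a|\le r'$ and $|P_j|\le C\sqrt\varepsilon$, and the hidden noises are continuous and tend to zero. The network therefore belongs to $\mathcal N_{\rm und}$ for large $T$.

*Directed case.* Truncate the series of Lemma 2.5(4) after $p\ge1$ terms, with $\sum_{j>p}|c_j|\le1/T$, and call the new kernel $\gamma$ again. This preserves $\gamma(0)=g$. It changes $\gamma$ by $o(1)$ in $L^2$, and its Fourier transform by $o(1)$ uniformly.

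Now $\gamma(t)=\sum_{j\le p}c_j(e^{-tA}w)_j$, where $w=r'e_1$ and the $p\times p$ matrix $A$ has $a$ on the diagonal and $-r'$ just below it. Let
$$\begin{aligned}dX&=\Big\{-(Q_0+gB)X+\varepsilon^{-1}B\sum_jc_jH_j\Big\}dt+dL^O,\\ dH_j&=\Big\{-\sum_iA_{ji}H_i+\varepsilon(Aw)_jX\Big\}dt+\varepsilon w_j\,dW+\eta\,dW'_j.\end{aligned}\tag{C.1}$$
The absolute row sums of $Q-aI$ are at most $\|Q_0-aI\|_\infty+o(1)$ at observed nodes and $r'+o(1)$ at hidden ones. The network therefore belongs to $\mathcal N_{\rm dir}$ for large $T$.

In both cases,
$$Q_{OO}=Q_0+\sqrt{g/T}\;U.$$
Solve for the hidden nodes and use $\gamma*dX=gX+\gamma'*X$. This gives
$$dX=(-Q_0X+\phi*X+u)\,dt+dW+dJ,\qquad u=-B\,\gamma*(dX-dW)+\eta\,\xi.\tag{C.2}$$
Here $\xi$ is a Gaussian process driven by the $W_j'$. The kernel $\phi(t)$ is $\varepsilon\sum_je^{-q_jt}$ in the undirected case and zero in the directed case. Thus $X$ is a function, not depending on $U$, of the pair $(J,\ W+\int u\,dt)$. It suffices to prove the lower bound for an observer of this pair.

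### C.2. Reduction to a Gaussian shift

Put $\Xi=\gamma*dJ$. Since $dX-dW=dJ+b\,dt$, we have
$$u+B\Xi=-B\,\gamma*b+\eta\,\xi .$$
The Fourier transform of $\gamma$ is bounded by $3$. Plancherel's theorem and Lemma A.1 give, for $\eta$ small enough,
$$E\int_0^T|u_t+B\Xi_t|^2dt\le CT|B|^2+o(1)=O(1/g)+o(1)\to0 .$$

We use the following inequality [14, Proposition 1]. For an adapted process $y$, the relative entropy of the law of $W+\int y\,dt$ with respect to that of $W$ is at most $\frac12E\int y^\top\Sigma^{-1}y\,dt$. Apply it conditionally on $J$, with $y=u+B\Xi$, and then apply Pinsker's inequality. The law of $(J,\ W+\int u\,dt)$ is within $o(1)$, in total variation, of the law $\bar P_U$ of $(J,\ W-B\int\Xi\,dt)$.

By the Cameron–Martin formula, under $\bar P_0$,
$$\log\frac{d\bar P_U}{d\bar P_0}=-\int_0^T(B\Xi_t)^\top\Sigma^{-1}dW_t-\frac12\int_0^T(B\Xi_t)^\top\Sigma^{-1}B\Xi_t\,dt .$$
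The proof of (B.2) applies with $J$ in place of $\zeta$, and an $o(1)$ change of $\gamma$ in $L^2$ does not affect the limit. The log-likelihood ratio therefore equals
$$\langle U,\mathsf Z_T\rangle_*-\tfrac12\|U\|_*^2+o_P(1),\qquad\mathsf Z_T\xrightarrow{\ \mathcal D\ }\mathsf Z.$$

Under such an expansion, the Hájek–Le Cam theorem [21, Theorem 3.11.5] states that, for all estimators $U^*$ and all $\lambda_T\to\lambda$,
$$\sup_{I\subset\mathcal V\text{ finite}}\ \liminf_{T\to\infty}\ \max_{U\in I}\ \bar E_U\,\ell\big(\lambda_T(U^*-U)\big)\ge E\,\ell(\lambda\mathsf Z).$$
Since $\ell$ is bounded and $I$ is finite, this carries over to the networks of Section C.1. Take $\lambda_T^2=g/(\mathsf c\log T)$, which tends to $(1-\delta)\mathsf c'/\mathsf c$. Letting $\delta\to0$ and $r'\to r$ completes the proof. ∎

## Appendix D. Proof of Theorem 3.5

By Assumption 4, we can write $L^i=\bar L+L'$ with independent symmetric summands. Here $\bar L$ is a symmetric $\alpha$-stable process $L^{\rm st}$ with its jumps larger than $1$ removed. The intensity of $L^{\rm st}$ may be taken as small as we wish.

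### D.1. Upper bound

The upper bound on the Lévy density makes $\Delta^{-1/\alpha}L^i_\Delta$ and $\Delta^{-1/\alpha}L'_\Delta$ tight. The stable density is continuous and positive, and $P(\bar L_\Delta\ne L^{\rm st}_\Delta)\le C\Delta$. Hence
$$P(|L^i_\Delta|\le x\Delta^{1/\alpha})\ge cx-C\Delta,\qquad0\le x\le1 .$$
It follows that the median of $m$ independent copies of $L^i_\Delta/\Delta$ is $O_P(\Delta^{1/\alpha-1}m^{-1/2})=O_P(\sqrt h)$. For $\alpha>2/3$, this uses symmetry and Chebyshev's inequality, with $x$ a large multiple of $m^{-1/2}$. For $\alpha\le2/3$ we have $m=1$, and tightness is enough.

By Lemma A.1, the drift $b$ varies by $O_P(\sqrt h)$ over the two windows defining $S_k^i$. Thus $S^i_k=O_P(\sqrt h)$, uniformly in the deterministic index $k$ and in the network.

Now insert an extra jump $z$ in $L^j$ at a time $s\in(t_k,t_{k+1}]$. This adds $z(e^{-(t-s)Q})_{ij}$ to $X_t^i$ for $t\ge s$. It therefore adds $z\{-Q_{ij}+O(h)\}$ to $S_k^i$, and $z\{1+O(\Delta)\}$ to $\Delta_kX^j=O_P(\sqrt\Delta)$. For fixed $\delta>0$, after the insertion,
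$$S_k^i/\Delta_kX^j+Q_{ij}=O_P(\sqrt h),\qquad\text{uniformly in }s\text{ and }|z|>\delta.$$

The Mecke formula [13, Theorem 4.1] expresses an expected sum over the jumps $(s,z)$ as the integral, against $ds\,\nu_j(dz)$, of the expectation with that jump inserted. Jumps larger than $\delta$ have finite intensity. The last bound therefore holds simultaneously for all admissible $k$ whose interval contains such a jump.

Finally, $L^j$ is càdlàg and has a jump in $(0,T)$ almost surely. Also, $\max_k|\Delta_kX^j-\Delta_kL^j|=O_P(\sqrt\Delta)$. So the probability that the selected interval $k_j$ contains a jump larger than $\delta$ tends to one, uniformly in the network, as $N\to\infty$ and then $\delta\to0$. This proves the upper bound.

### D.2. Lower bound

Take $Q_{OO}=aI-\vartheta e_2e_1^\top$ and one hidden node $dY^H=-aY^Hdt+\sigma\,dW'$, with $\sigma>0$ small. Let it add $(r/2)Y^H$ to the drift of node 2. All processes start at zero, and we compare $\vartheta=0$ with $\vartheta=2c\sqrt h$.

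In $L^2$, replace $\bar L$ by $L^{\rm st}$. If the intensity is small enough, this changes each law by at most $1/12$ in total variation. Condition on $L'$ and on the observed nodes other than 2. Write $\mathcal I_k(f)=\int_{t_k}^{t_{k+1}}e^{-a(t_{k+1}-s)}f_s\,ds$. For any function $f$,
$$X^2_{t_{k+1}}-e^{-a\Delta}X^2_{t_k}=\mathcal I_k\big(\tfrac r2Y^H+\vartheta f\big)+\big\{\vartheta\,\mathcal I_k(X^1-f)+\xi_k\big\}+\text{known terms},$$
where the $\xi_k$ are independent stable variables with scale of order $\Delta^{1/\alpha}$.

Let $f$ be absolutely continuous and determined by $X^1$, with $f_0=0$. We use the Cameron–Martin formula for $Y^H$, and the finite Fisher information of the stable location family for the $\xi_k$. The conditional squared Hellinger distance between the two hypotheses is at most
$$C\vartheta^2\Big\{\int_0^T(f'+af)^2dt+\Delta^{-2/\alpha}\sum_k\mathcal I_k(X^1-f)^2\Big\}.$$

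If $\alpha\ge2/3$, take $f_t=h^{-1}\int_{t-h}^tX^1_s\,ds$, with $X^1=0$ before time zero. Then $E|f_t'|^2\le C/h$ and $E|X^1_t-f_t|^2\le Ch$. The braces have expectation at most $C/h+Ch\Delta^{1-2/\alpha}\le C/h$.

If $\alpha<2/3$, then $h=\Delta$. On each sampling interval, add to this $f$ a tent function that vanishes at the endpoints and makes $\mathcal I_k(X^1-f)=0$. Its height is $O(\sqrt\Delta)$ in $L^2$, so the braces again have expectation at most $C/h$.

For small $c$, the total variation distance between the two original laws is therefore at most $1/3$. Le Cam's two-point bound gives the claim. ∎

## Appendix E. Proof of Theorem 4.1

### E.1. Upper bound

Fix $O=\{i,j\}$. Assumption 5 implies Assumption 2 for this choice. Let $s_0,s_1,\dots$ be the starting times of the $M$ blocks, and put $\mathcal S_k=1+\mathcal S(Y_{s_k})$. By (A.2), for some $C_1\ge1$,
$$E[\mathcal S_{k+1}\mid\mathcal F_{s_k}]\le e^{-c\tau}\mathcal S_k+C_1 .$$
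Call block $k$ *bad* if $\mathcal S_k>A$, and put $\lambda=e^{-c\tau}+1/A$. The right-hand side is at most $2C_1\lambda\,\mathcal S_k$ for a bad block, and at most $2C_1\mathcal S_k$ otherwise. Iterating gives
$$E\,\lambda^{-\#\{\text{bad blocks}\}}\le C(2C_1)^M.$$
For large $A$ and $\tau$, at most $M/5$ blocks are therefore bad, except with probability $Ce^{-M}$.

The proof of Theorem 3.1 depends on the initial value only through Lemma A.1. Its tightness statement thus applies conditionally on $\mathcal F_{s_k}$ whenever block $k$ is not bad. The mesh condition holds because $\beta^3\le(\tau+1)^{-5/4}$ for small $\beta$. If the constant in $\tau$ is large, the error on such a block exceeds $\beta/3$ with conditional probability at most $1/10$.

By Azuma's inequality, at most $M/5$ of these blocks have such an error, except with probability $e^{-cM}$. The median is then within $\beta/3$ of $Q_{ij}$. Since $M$ is at least a large multiple of $\log d$, a union bound over pairs proves part 1.

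### E.2. Lower bound

The null network has $Q=aI$, no hidden nodes and zero initial value. For $2\le j\le d$, use the construction (C.1) without the terms $\varepsilon w_j\,dW$, so that all node noises are independent. Take $Q_0=aI$, $r'=r/2$, a small fixed $\varepsilon$, and
$$n=\Big\lfloor\frac{\log(1/\beta)}{2\kappa'}\Big\rfloor,\qquad B=\frac\beta g\,e_1e_j^\top .$$
Truncate the series where its tail is at most $1$. By Lemma 2.5(4), the first row of $Q-aI$ has absolute sum $O(\sqrt\beta)$. The network is therefore admissible for small $\beta$. Its only observed edge is $Q_{1j}=\beta$.

As in (C.2), the only difference from the null network is an extra drift at node 1, equal to $-(\beta/g)\,\gamma*dX^j+\eta\,\xi$. This drift is independent of the noise of node 1. Since $dX^j=-aX^jdt+dL^j$, the relative entropy with respect to the null is, for small $\eta$, at most
$$C\,\frac{\beta^2}{g^2}\,Tg\le\frac{C\beta^2T}{\log(1/\beta)}.$$
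If $T\le c\beta^{-2}\log(1/\beta)\log d$, this is a small multiple of $\log(d-1)$. The $d$ networks have distinct edge sets, so the multiple-testing bound [20, Theorem 2.5] gives an error probability of at least $1/3$. ∎
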